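# Degenerate limits of a general reduced-order dependence measure beyond binary classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The empirical reduced-order dependence measure $\hat J^{\beta,\gamma}$ is asymptotically normal unless its asymptotic variance vanishes. For strictly positive laws on arbitrary finite alphabets and all real $(\beta,\gamma)$, we give necessary and sufficient conditions for the variance to vanish. For a dependent predictor and class this is possible only if $\beta=\gamma\ge 1/k$, where $k$ is the number of conditioning variables. If $k\ge3$ and both variables take at least four values, every such $\beta$ occurs for some law, whereas only finitely many occur for a binary class. The ternary case is settled except at half-integer values of $1/\beta$. For $k=2$ and larger alphabets we give a partial result.

**Keywords:** conditional mutual information · asymptotic distribution · degenerate limit · feature selection · reduced-order dependence measure.

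## 1 INTRODUCTION

Suppose that predictors $Z_1,\dots,Z_k$ of a class variable $Y$ have been selected and a candidate $X$ is to be assessed. Conditional Mutual Information (CMI) is hard to estimate when $k$ is large. It is therefore often replaced by a member of the family $J^{\beta,\gamma}$ of Brown et al. [1], which contains the criteria MIM, MIFS, MrMR, CIFE and JMI. To calibrate a test based on such a criterion, one has to know its limit law.

Kubkowski, Łazęcka and Mielniczuk [3] showed that the limit is normal if a certain variance $\sigma^2$ is positive, and is a quadratic form in normal variables otherwise. Such dichotomies are also known for multiinformation [9], interaction information [4] and CIFE [5]. The law of JMI under conditional independence given each $Z_s$ is studied in [7], and resampled CMI in [6]. The closest result on which branch applies is Theorem 2 of [3]. It gives necessary conditions for $\sigma^2=0$ when $Y$ is binary and $\beta=\gamma\neq0$. The case $\beta\gamma=0$ is referred there to a supplement.

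We remove both restrictions and obtain conditions which are also sufficient. We keep the assumptions of [3]: finite alphabets, fixed $k$ and a strictly positive joint law. Theorem 1 shows that, unless $\beta=\gamma>1/k$, the equality $\sigma^2=0$ is equivalent to explicit independence relations. On the remaining half-line it is equivalent to a factorization of the law of $(X,Y)$.

Theorem 2 describes the values of $1/\beta$, for $\beta=\gamma$, at which some law with dependent $X$ and $Y$ has $\sigma^2=0$. The alphabets of the $Z_s$ may be chosen freely. The answer depends on the smaller alphabet size $m$ of $X$ and $Y$:

| | values of $1/\beta$ |
|---|---|
| $m=2$ or $k=1$ | $\{1,\dots,k\}$ |
| $m=3$ | $[1,k-1]\cup\{k\}$, except possibly some half-integers |
| $m\ge4$ and $k\ge3$ | $(0,k]$ |

For $k=2$ and $m\ge4$ we do not determine this set, but we show that every point of an explicit interval occurs for large enough alphabets. Section 4 draws the consequences for the limit laws.

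## 2 PRELIMINARIES

### 2.1 The Measure and Its Asymptotic Variance

Let $X,Y,Z_1,\dots,Z_k$, $k\ge1$, take values in finite sets $\mathcal X,\mathcal Y,\mathcal Z_1,\dots,\mathcal Z_k$, each with at least two elements. Throughout, $p(x,y,z)>0$ for all $x$, $y$ and $z=(z_1,\dots,z_k)$. With $I$ denoting mutual information, put
$$J=J^{\beta,\gamma}=I(X,Y)-\beta\sum_{s}I(X,Z_s)+\gamma\sum_sI(X,Z_s|Y).$$
CIFE corresponds to $\beta=\gamma=1$ and JMI to $\beta=\gamma=1/k$. The plug-in estimator based on $n$ independent observations is denoted by $\hat J$.

Let $\mu,\nu$ be the laws of $X,Y$, and let $R(x,y)=p(x,y)/(\mu(x)\nu(y))$. Then $J=E_p\varphi$, where
$$\varphi=\log R(x,y)+\sum_s\varphi_s,\qquad \varphi_s=\gamma\log\frac{p(x|y,z_s)}{p(x|y)}-\beta\log\frac{p(x|z_s)}{p(x)}.\tag{1}$$
The gradient of $J$ equals $\varphi$ up to a constant, and Theorem 1 of [3] gives
$$n^{1/2}(\hat J-J)\xrightarrow{d}N(0,\sigma^2),\qquad \sigma^2=\operatorname{Var}_p\varphi .$$
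As in [3], *Scenario 1* means that $X\perp Y$ and $X\perp Y|Z_s$ for all $s$.

We will use the equality case for Rényi divergences [8], which follows from Jensen's inequality. For positive probability vectors $P,Q$ and real $\theta\notin\{0,1\}$,
$$\sum_iP_i^\theta Q_i^{1-\theta}=1\quad\Longrightarrow\quad P=Q.\tag{2}$$

### 2.2 Splittings of the Density Ratio

A *kernel* is a strictly positive function on $\mathcal X\times\mathcal Y$, with rows indexed by $x$. A *density* is a strictly positive function with mean one.

**Definition.** A pair of kernels $(\rho,r)$ is a *splitting* of $R$ if $\rho r=R$ and $\rho$ is a finite sum
$$\rho(x,y)=\sum_zw_za_z(x)b_z(y),\tag{3}$$
where $w_z>0$, the $a_z$ are $\mu$-densities, the $b_z$ are $\nu$-densities, and
$$E_\mu[a_z\,r(\cdot,y)]=E_\nu[b_z\,r(x,\cdot)]=1\quad\text{for all }x,y,z.\tag{4}$$

For a $\nu$-density $h$, define $\Lambda_h(f)=E_\nu[(h-1)f]$. This functional vanishes on constants.

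**Lemma 1.** *(i) If $(\rho,r)$ is a splitting, then the rows of $\rho$ and $r$ are $\nu$-densities, and $E_\nu[\rho(x,\cdot)r(x',\cdot)]=1$ for all $x,x'$. Thus every row of $\rho-1$ is orthogonal in $L^2(\nu)$ to every row of $r-1$. The same holds for columns and $\mu$.*

*(ii) If $u$, $v$ and $h=uv$ are $\nu$-densities, then $\Lambda_h(\log u)\ge0$, with equality only if $u=1$.*

*Proof.* (i) By (3) and (4), $1=E_\nu R(x,\cdot)=\sum_zw_za_z(x)$. Likewise $\sum_zw_zb_z=1$, and hence $\sum_zw_z=1$. Both $E_\nu\rho(x,\cdot)$ and $E_\nu[\rho(x,\cdot)r(x',\cdot)]$ equal $\sum_z w_za_z(x)=1$. Also $E_\nu r(x,\cdot)=\sum_zw_zE_\nu[b_zr(x,\cdot)]=1$. Columns are treated in the same way.

(ii) We have $\Lambda_h(\log u)=E_\nu[v\,u\log u]-E_\nu\log u$. The function $u$ has mean one under both $v\nu$ and $\nu$. By Jensen's inequality, $E_\nu[v\,u\log u]\ge0$ and $-E_\nu\log u\ge0$, the latter strictly unless $u=1$. ∎

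**Lemma 2.** *Let $\rho,r$ be kernels with $\rho r=R$. Suppose that $\rho=\sum_i\rho^{(i)}$, a finite sum in which the kernel $\rho^{(i)}$ depends only on $(\xi_i(x),\eta_i(y))$ for some functions $\xi_i,\eta_i$. If*
$$E_\mu[r(\cdot,y)\mid\xi_i]=E_\nu[r(x,\cdot)\mid\eta_i]=1\quad\text{for all }i,x,y,$$
*then $(\rho,r)$ is a splitting. In particular, $(R,1)$ and $(1,R)$ are splittings.*

*Proof.* A matrix $G$ with positive entries is the product of $\mathrm{Id}+\varepsilon\mathbf 1\mathbf 1^T$ and $(\mathrm{Id}+\varepsilon\mathbf 1\mathbf 1^T)^{-1}G$. For small $\varepsilon>0$ both factors have positive entries. Hence $\rho^{(i)}$ is a sum of products of a positive function of $\xi_i$ and a positive function of $\eta_i$. Normalizing these functions gives (3), and the assumption on $r$ gives (4). ∎

## 3 VANISHING VARIANCE FOR GENERAL ALPHABETS

We first characterize the degenerate laws for every choice of parameters.

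**Theorem 1.** *Let $p$ be strictly positive and let $\beta,\gamma$ be real.*

*(i) If $\gamma\ne0$ and $\beta\ne\gamma$, then $\sigma^2=0$ if and only if $X\perp(Y,Z_s)$ for every $s$.*

*(ii) If $\gamma=0$, then $\sigma^2=0$ if and only if $X\perp Y$ and, when $\beta\neq0$, also $X\perp Z_s$ for every $s$.*

*(iii) Let $\beta=\gamma\ne0$ and $\alpha=1/\beta$. Then $\sigma^2=0$ if and only if each ratio*
$$r_s=\frac{p(x,y|z_s)}{p(x|z_s)p(y|z_s)}$$
*is free of $z_s$ and the kernels $\rho_s=R/r_s$ satisfy*
$$\rho_1\cdots\rho_k=C\,R^{\alpha}\tag{5}$$
*for a constant $C>0$. In this case every $(\rho_s,r_s)$ is a splitting of $R$, and $J=-\beta\log C$. Conversely, any $k$ splittings of $R$ satisfying (5) arise in this way from a strictly positive law, for suitable alphabets $\mathcal Z_s$.*

*(iv) Let $\beta=\gamma\neq0$. If $\beta<1/k$, or if $X\perp Y$, then $\sigma^2=0$ if and only if Scenario 1 holds. If $\beta=1/k$, then $\sigma^2=0$ if and only if $X\perp Y|Z_s$ for every $s$.*

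*Proof.* Since $p>0$, we have $\sigma^2=0$ exactly when $\varphi$ is constant on the whole product space. Varying $z_s$ alone then shows that $\varphi_s$ is free of $z_s$. This first step is also the starting point in the binary case (cf. [3, 5]). Each set of independence relations in (i), (ii) and (iv) gives $\varphi=0$, so only their necessity needs proof.

(i) Put $\theta=\beta/\gamma\ne1$. As $\varphi_s$ is free of $z=z_s$, there is a kernel $c$ with
$$p(x|y,z)=p(x|z)^\theta c(x,y).$$
Summing over $x$, and separately averaging over $y$ with weights $p(y|z')$ at $z=z'$, gives
$$\sum_xp(x|z)^\theta c(x,y)=1,\qquad \sum_yp(y|z')c(x,y)=p(x|z')^{1-\theta}.$$
Therefore $\sum_xp(x|z)^\theta p(x|z')^{1-\theta}=1$ for all $z,z'$. If $\theta\neq0$, then (2) yields $X\perp Z_s$. Whether or not $\theta=0$, it follows that $p(x|y,z)$ is free of $z$. Thus $X\perp Z_s|Y$ and $\varphi_s=0$. Now $\varphi=\log R$ is constant, so $R=1$. Together these relations give $X\perp(Y,Z_s)$.

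(ii) If $\beta\ne0$, then $p(x|z_s)$ is free of $z_s$, that is, $X\perp Z_s$. In either case $\varphi=\log R$, whence $R=1$.

(iii) Here $\varphi=\log R-\beta\sum_s\log(R/r_s)$. This proves the equivalence and the formula for $J$. For $z=z_s$ put
$$w_z=p(z),\qquad a_z(x)=p(x|z)/\mu(x),\qquad b_z(y)=p(y|z)/\nu(y).$$
Then
$$p(x,y,z)=\mu(x)\nu(y)\,r_s(x,y)\,w_za_z(x)b_z(y).\tag{6}$$
Summing (6) over $z$ gives (3), and summing it over $x$ or $y$ gives (4).

Conversely, given $k$ splittings, let the $Z_s$ be conditionally independent given $(X,Y)$, with
$$P(Z_s=z\mid x,y)=w_za_z(x)b_z(y)/\rho_s(x,y),$$
where $w,a,b$ belong to the $s$-th splitting. A term in (3) may be halved and repeated, so we can assume $|\mathcal Z_s|\ge2$. The law is strictly positive and satisfies (6). By (4), $p(x,z)=\mu(x)w_za_z(x)$ and $p(y,z)=\nu(y)w_zb_z(y)$. Its ratios are therefore the prescribed $r_s$.

(iv) Let $\sigma^2=0$ and consider a row $h=R(x,\cdot)$. If $h=1$, then $\Lambda_h=0$, and Lemma 1 gives $\rho_s(x,\cdot)=r_s(x,\cdot)=1$. In particular, $X\perp Y$ implies Scenario 1.

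If $h\ne1$, then $\Lambda_h(\log h)>0$, and we define
$$\lambda_s(x)=\Lambda_h(\log\rho_s(x,\cdot))/\Lambda_h(\log h).$$
Lemma 1(ii), applied to both factors of $h$, and (5) give
$$0\le\lambda_s(x)\le1,\qquad \lambda_s(x)=1\iff r_s(x,\cdot)=1,\qquad\sum_s\lambda_s(x)=\alpha.\tag{7}$$
Thus $R\ne1$ requires $0<\alpha\le k$, that is, $\beta\ge1/k$. If $\alpha=k$, then all rows of all $r_s$ equal $1$. ∎

For $\beta=1/k$, Theorem 2(ii) of [3] is stated with the full Scenario 1. The relation $X\perp Y$ has to be omitted there, as $k$ copies of the splitting $(R,1)$ with $R\neq1$ show. The discussion of JMI in [3] uses the correct equivalence.

We now ask when Scenario 1 can fail. Fix $k$, $\mathcal X$ and $\mathcal Y$, and put $m=\min(|\mathcal X|,|\mathcal Y|)$. Let $\mathcal E$ be the set of $\alpha\ne0$ such that, for $\beta=\gamma=1/\alpha$ and some alphabets $\mathcal Z_s$, there is a strictly positive law with $\sigma^2=0$ and $X\not\perp Y$. By a half-integer we mean an element of $\mathbb Z+1/2$.

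**Theorem 2.** *We always have $\{1,\dots,k\}\subseteq\mathcal E\subseteq(0,k]$. Moreover:*

*(i) If $m=2$ or $k=1$, then $\mathcal E=\{1,\dots,k\}$. If $Y$ is binary, $X\not\perp Y$ and $\beta=\gamma\ne0$, then $\sigma^2=0$ if and only if exactly $1/\beta$ indices satisfy $X\perp Y|Z_s$ and every other index satisfies both $Z_s\perp Y$ and $Z_s\perp Y|X$.*

*(ii) If $m=3$, then $\mathcal E\subseteq[1,k-1]\cup\{k\}$, and $\mathcal E$ contains every point of this set which is not a half-integer. For $k\ge6$, only $3/2$ and $k-3/2$ can be missing.*

*(iii) If $m\ge4$ and $k\ge3$, then $\mathcal E=(0,k]$.*

*(iv) If $k=2$ and $2-\log_32<\alpha<3/2$, then $\alpha\in\mathcal E$ whenever $m$ exceeds a bound depending on $\alpha$.*

By Theorem 1(iii), $\alpha\in\mathcal E$ exactly when (5) has a solution in splittings of some $R\ne1$. The inclusion $\mathcal E\subseteq(0,k]$ follows from (7). We will use two operations on solutions.

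- *Padding.* Appending $(1,R)$ changes $(k,\alpha)$ to $(k+1,\alpha)$. Appending $(R,1)$ changes it to $(k+1,\alpha+1)$. These two splittings alone give $\{1,\dots,k\}\subseteq\mathcal E$.
- *Refinement.* A letter of $\mathcal X$ or $\mathcal Y$ can be replaced by several copies which share its probability and its values of all the functions involved. This preserves (3)–(5), so solutions extend to larger alphabets.

The four parts are proved in turn.

### 3.1 Binary Alphabets and One Conditioning Variable

*Proof of Theorem 2(i).* Conditions (3)–(5) are symmetric in $X$ and $Y$. For $m=2$ we may therefore assume that $Y$ is binary. Consider a solution with $R\ne1$.

Centered functions on $\mathcal Y$ form a line. If $r_s\ne1$, then the rows of $r_s-1$ span this line. By (4), each $b_z-1$ is orthogonal to them, so $b_z=1$. Thus $Z_s\perp Y$, $\rho_s=1$ and $r_s=R$. Now (6) reads $p(x,y|z)=p(x|z)p(y|x)$, which means $Z_s\perp Y|X$. Conversely, these two independence relations imply $r_s=R$.

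If $j$ indices have $r_s=1$, then (5) becomes $R^j=CR^\alpha$. Since $R$ is not constant, this holds exactly when $j=\alpha$ and $C=1$. Both assertions about the binary case follow.

For $k=1$ we have $\rho_1=CR^\alpha$ and $r_1=R^{1-\alpha}/C$. Lemma 1(i) gives $E_\nu[R(x,\cdot)^\alpha R(x',\cdot)^{1-\alpha}]=1$. If $\alpha\ne1$, all rows of $R$ coincide by (2), and so $R=1$. ∎

### 3.2 Ternary Alphabets

Let $|\mathcal Y|=3$. Centered functions in $L^2(\nu)$ form a Euclidean plane. Let $e_\theta$ be its unit vector at angle $\theta$, so that lines through the origin are indexed by $\theta\in\mathbb R/\pi\mathbb Z$. The next lemma describes all orthogonal factorizations of one row. The factor $u_\theta$ is a reverse information projection in the sense of [2].

**Lemma 3.** *Let $h\ne1$ be a $\nu$-density, and choose $\psi$ with $e_\psi$ orthogonal to $h-1$.*

*(a) For each $\theta$ there is a unique factorization $h=u_\theta v_\theta$ into positive functions $u_\theta=1+Ae_\theta$ and $v_\theta=1+Be_{\theta+\pi/2}$. If $\theta-\psi\in(0,\pi/2)$ modulo $\pi$, then $AB>0$.*

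*(b) Let $c(t)$ and $\ell$ be the classes of $\log u_{\psi+t}$ and $\log h$ in the plane $W$ of functions on $\mathcal Y$ modulo constants. Then $c(0)=0$ and $c(\pm\pi/2)=\ell$. The points $c(t)$ with $0<t<\pi/2$ and those with $-\pi/2<t<0$ lie strictly on opposite sides of the line $\mathbb R\ell$.*

*(c) Put $\lambda(t)=\Lambda_h(c(t))/\Lambda_h(\ell)$. If $-\pi/2<t'<0<t<\pi/2$ and $t-t'\ge\pi/2$, then $\lambda(t)+\lambda(t')\ge1$.*

*Proof.* (a) Consider $A\mapsto E_\nu[h\log(1+Ae_\theta)]$ on the bounded interval where $1+Ae_\theta>0$. Its second derivative is negative, and it tends to $-\infty$ at both ends. So it has a unique critical point, which is continuous in $\theta$ by the implicit function theorem.

With $v=h/(1+Ae_\theta)$, criticality means $E_\nu[ve_\theta]=0$. It implies $E_\nu v=E_\nu h-AE_\nu[ve_\theta]=1$. Hence it is equivalent to $v\in1+\mathbb Re_{\theta+\pi/2}$. This proves existence and uniqueness, and uniqueness gives $v_\theta=u_{\theta+\pi/2}$.

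By concavity, $A$ has the sign of the derivative at zero, which is $\langle h-1,e_\theta\rangle$. Likewise $B$ has the sign of $\langle h-1,e_{\theta+\pi/2}\rangle$. For $\theta=\psi+t$, the product of these two numbers is $\|h-1\|^2\sin t\cos t$.

(b) Clearly $u_\psi=1$ and $u_{\psi\pm\pi/2}=h$. The function
$$\Phi(f)=\log E_\nu e^f+\log E_\nu[he^{-f}]$$
is well defined on $W$. It is strictly convex, because its Hessian is a sum of two variances. It tends to infinity with $\max f-\min f$, and $\Phi(0)=\Phi(\ell)=0$. Hence $\Gamma=\{\Phi=0\}$ bounds a compact strictly convex body. The points $0$ and $\ell$ divide $\Gamma$ into two open arcs on opposite sides of $\mathbb R\ell$.

Since $u_\theta$ and $v_\theta$ are densities, $c$ maps $\mathbb R/\pi\mathbb Z$ continuously into $\Gamma$. This map is injective. Indeed, $c(t)$ determines the density $u_{\psi+t}$, and $u_{\psi+t}-1$ is a nonzero multiple of $e_{\psi+t}$ unless $t=0$. A continuous injection of a circle into a circle is a homeomorphism, and (b) follows.

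(c) By Lemma 1(ii), $0\le\lambda\le1$. So the linear functional $\Lambda_h$ attains its minimum on $\Gamma$ at $0$ and its maximum at $\ell$. By strict convexity it is monotone along each arc, so $\lambda$ increases on $[0,\pi/2]$. Since $c(t')+c(t'+\pi/2)=\ell$, we obtain $\lambda(t)\ge\lambda(t'+\pi/2)=1-\lambda(t')$. ∎

*Proof of Theorem 2(ii).* By symmetry assume $|\mathcal Y|=3$.

*Exclusion of $(0,1)$ and $(k-1,k)$.* Suppose that (5) holds with $R\ne1$ and $0<\alpha<1$. Discard the indices with $\rho_s=1$. At least one index remains. By (7), no $r_s$ equals $1$. Thus the rows of $\rho_s-1$ and the rows of $r_s-1$ span nonzero orthogonal subspaces of a plane, and we can write
$$\rho_s(x,\cdot)=1+A_s(x)e_{\theta_s},\qquad r_s(x,\cdot)=1+B_s(x)e_{\theta_s+\pi/2}.$$
Orthogonality of the columns in Lemma 1(i) gives
$$E_\mu[A_sB_s]=0\quad\text{for every }s.\tag{8}$$

Fix $x$ with $h=R(x,\cdot)\ne1$ and apply Lemma 3. Write $\theta_s=\psi+t_s$ modulo $\pi$. Since $\lambda(t_s)=\lambda_s(x)<1$, we can take $|t_s|<\pi/2$. Equation (5) gives $\sum_sc(t_s)=\alpha\ell\neq0$, so part (b) yields $\min t_s<0<\max t_s$. Part (c) and $\sum_s\lambda(t_s)<1$ then yield $\max t_s-\min t_s<\pi/2$.

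Hence the points $\theta_s$ lie in an arc of $\mathbb R/\pi\mathbb Z$ shorter than $\pi/2$, whose endpoints are among these points. The complement of the arc is a gap longer than $\pi/2$. A circle of length $\pi$ has at most one such gap, so the arc does not depend on $x$.

Let $s^*$ be an index at its upper endpoint. For every row with $R(x,\cdot)\ne1$ we have $t_{s^*}\in(0,\pi/2)$, and so $A_{s^*}(x)B_{s^*}(x)>0$ by part (a). In all other rows both coefficients vanish, by Lemma 1(ii). This contradicts (8).

The argument used only $\rho_sr_s=R$, equation (5) and the conclusions of Lemma 1. These are preserved when $\rho_s$ and $r_s$ are interchanged and $\alpha$ is replaced by $k-\alpha$. Hence $(k-1,k)$ is excluded as well.

*Construction.* Let $\mu,\nu$ be uniform on $\{1,2,3\}$. Let $R$ equal $a$ on the diagonal and $b$ off it, where $a,b>0$, $a+2b=3$ and $t=a/b\ne1$. For $s=1,2,3$ define
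$$\rho_s(x,y)=\begin{cases}(a+b)/2,&x\ne s\text{ and }y\ne s,\\ R(x,y),&\text{otherwise.}\end{cases}$$
Lemma 2, with $\xi=\mathbb 1\{x=s\}$ and $\eta=\mathbb 1\{y=s\}$, shows that $(\rho_s,R/\rho_s)$ is a splitting. The product $\rho_1\rho_2\rho_3$ equals $a(a+b)^2/4$ on the diagonal and $b^2(a+b)/2$ off it. So (5) holds with
$$\alpha(t)=1+\frac{\log((1+t)/2)}{\log t}.$$
The limits of $\alpha(t)$ at $0$, $1$ and $\infty$ are $1$, $3/2$ and $2$. By continuity, every point of $(1,2)\setminus\{3/2\}$ is attained. Padding and refinement give all points of $[1,k-1]$ other than half-integers.

Finally, take two copies of a triple with $\alpha(t)=5/4$ or $7/4$. This gives $5/2$ and $7/2$ for $k=6$. For $k\geq 6$, padding gives all half-integers from $5/2$ to $k-5/2$. ∎

### 3.3 Alphabets with at Least Four Letters

*Proof of Theorem 2(iii).* Let $\mu,\nu$ be uniform on the group $\mathbb Z_2^2$. Let $\chi_1,\chi_2,\chi_3$ be its nontrivial characters. They are pairwise independent, and the product of any two is the third. In the following kernels they are evaluated at $x+y$. For $a\in(-1/3,1)\setminus\{0\}$ put $b=a/(1+a)$, so that $|b|<1/2$, and define
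$$R=1+a(\chi_1+\chi_2+\chi_3),\qquad\rho_s=1+a\chi_s,\qquad r_s=\sum_{i\ne s}\left(\tfrac12+b\chi_i\right).$$
Since $b(1+a)=a$, we have $\rho_sr_s=R$. Lemma 2 and pairwise independence show that both $(\rho_s,r_s)$ and $(r_s,\rho_s)$ are splittings.

The kernel $R$ equals $1+3a$ on the diagonal and $1-a$ off it. The corresponding values of $\rho_1\rho_2\rho_3$ are $(1+a)^3$ and $(1+a)(1-a)^2$. Put $t=(1+a)/(1-a)$, which ranges over $(1/2,\infty)\setminus\{1\}$. The two diagonal-to-off-diagonal ratios are $2t-1$ and $t^2$. So (5) holds with
$$\alpha(t)=\frac{2\log t}{\log(2t-1)}.$$
The limits of $\alpha(t)$ at $1/2$, $1$ and $\infty$ are $0$, $1$ and $2$. Hence all of $(0,1)\cup(1,2)$ is attained. The splittings $(r_s,\rho_s)$ have exponent $3-\alpha(t)$ and cover $(2,3)$. Padding and refinement give every non-integer in $(0,k)$, and the integers were obtained above. ∎

**Example.** For $a=1/2$ we get $\alpha=\log9/\log5<7/5$ and $C=(3/8)2^\alpha<1$. Thus for $k=3$ and $\beta=\gamma=\log5/\log9$ there is a strictly positive law with $\sigma^2=0$ and $J>0$. Here $X$ and $Y$ take four values and the $Z_s$ are binary.

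### 3.4 Two Conditioning Variables

For $k=2$ and $m\le3$, parts (i) and (ii) give $\mathcal E=\{1,2\}$. We show that this fails for large alphabets.

*Proof of Theorem 2(iv).* Put $\kappa=1/(\alpha-1)$. The assumption means that $\kappa>2$ and $3(2/3)^\kappa>1$.

Let $\mu,\nu$ be uniform on $\{0,\dots,N\}^3$ with $N$ large, and let $E_0$ be expectation under $\mu\otimes\nu$. Put $d_i=1$ if $x_i=y_i$ and $d_i=-1/N$ otherwise, and let $g=(d_1+d_2+d_3)/3$. For $\delta,\varepsilon\in(0,1/N]$ define the kernels
$$L=1-(1-\delta)d_1d_2d_3,\quad U=1-(1-\varepsilon)g,\quad K=U^\kappa L^{-\kappa-1},\quad M=U^{\kappa-1}L^{-\kappa}.$$
They depend only on the number $j$ of coordinates in which $x$ and $y$ agree. Denote their values by $L_j,U_j,K_j,M_j$. In particular, $L_3=\delta$ and $U_3=\varepsilon$.

We first choose $\delta,\varepsilon$ so that
$$K_3=A:=K_0-3K_1+3K_2,\qquad M_3=B:=N^2M_0-N(N-2)M_1-(2N-1)M_2.\tag{9}$$
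The functions $A,B$ extend continuously to $(\delta,\varepsilon)\in[0,1/N]^2$. For $j\le2$ we have $L_j\to1$ and $U_j\to1-j/3$ as $N\to\infty$, uniformly on this square. Consequently
$$A\to1-3(2/3)^\kappa+3(1/3)^\kappa,\qquad B/N^2\to1-(2/3)^{\kappa-1}.$$
Both limits are positive, the first because it is a third difference of $t^\kappa$ and $\kappa>2$. For large $N$, the map
$$(\delta,\varepsilon)\mapsto(A^{\kappa-1}B^{-\kappa},\,A^\kappa B^{-\kappa-1})$$
has positive coordinates of order $O(N^{-2\kappa})$, so it sends the square into $(0,1/N]^2$. By Brouwer's theorem it has a fixed point. At that point $\varepsilon^\kappa\delta^{-\kappa-1}=A$ and $\varepsilon^{\kappa-1}\delta^{-\kappa}=B$, which is (9).

Let $R=c(U/L)^\kappa=cKL=cUM$, with $c$ chosen so that $E_0R=1$. By symmetry, all rows and columns of $R$ have mean one. For large $N$, $R$ is not constant.

*The pair $(cK,L)$ is a splitting.* Put $G(0)=K_0$, $G(1)=(3K_1-K_0)/2$ and $G(2)=K_3$. These numbers are positive for large $N$, because $3(2/3)^\kappa>1$. By the first equation in (9),
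$$K=\frac13\sum_{i<l}G\big(\mathbb 1\{x_i=y_i\}+\mathbb 1\{x_l=y_l\}\big).$$
Each row and column of $L$ has conditional mean one given any two coordinates. So Lemma 2 applies.

*The pair $(U,cM)$ is a splitting.* For each $x$ there are $\binom3jN^{3-j}$ points $y$ with $j$ agreements. Hence the second equation in (9) says that $E_0[Mg]=0$. It follows that $E_0[cM]=E_0[cMU]=1$ and, by symmetry, that $E_0[Md_i]=0$. The conditional mean of $cM(x,\cdot)$ given $y_i$ is an affine function of $d_i$ with coefficients free of $x$, so it equals one. The same holds for columns. Since $U=\sum_i(1-(1-\varepsilon)d_i)/3$ has positive summands, Lemma 2 applies again.

Finally, $cK\cdot U=c(U/L)^{\kappa+1}$ is a constant multiple of $R^{1+1/\kappa}=R^\alpha$. This is (5). Refinement covers all alphabets with $m\ge(N+1)^3$. ∎

## 4 CONSEQUENCES FOR THE LIMIT DISTRIBUTIONS

Theorem 1 decides which branch of the dichotomy in [3] applies to a given law. We add that the second branch never collapses to a point, and that its mean does not depend on the law. The convergence below is Theorem 1(ii) of [3] in operator form. A similar trace computation for CMI appears in [6].

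Let $P_V$ be conditional expectation given a set of variables $V$, acting on $L^2(p)$, and put
$$\begin{aligned}T={}&(P_{XY}-P_X-P_Y+P_\emptyset)-\beta\sum_s(P_{XZ_s}-P_X-P_{Z_s}+P_\emptyset)\\&+\gamma\sum_s(P_{XYZ_s}-P_{XY}-P_{YZ_s}+P_Y).\end{aligned}$$

**Proposition 1.** *Let $p$ be strictly positive and $\sigma^2=0$. Then*
$$2n(\hat J-J)\xrightarrow{d}\sum_i\omega_i\zeta_i^2,$$
*where the $\zeta_i$ are independent standard normal variables and the $\omega_i$ are the eigenvalues of $T$. The limit has positive variance, and its mean is*
$$(|\mathcal X|-1)\Big\{|\mathcal Y|-1+(\gamma|\mathcal Y|-\beta)\sum_s(|\mathcal Z_s|-1)\Big\}.$$

*Proof.* Perturb $p$ to $p(1+h)$, where $E_ph=0$. The marginal law of $V$ is multiplied by $1+P_Vh$, so the quadratic term of its negative entropy is $\|P_Vh\|^2/2$. Hence $J$ changes by
$$E_p[\varphi h]+\tfrac12\langle Th,h\rangle+O(\|h\|^3).$$
The first term vanishes. For $h=\hat p/p-1$, the vector $n^{1/2}h$ converges to a standard normal vector in the space of centered functions. As $T$ is self-adjoint and $T1=0$, the convergence follows. The mean is $\operatorname{tr}T$. It has the stated value because $\operatorname{tr}P_V$ is the number of values of $V$.

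It remains to show that $T\ne0$. If $\gamma\ne0$, take $h=f_1(x)f_2(y)f_3(z_1)/p(x,y,z)$, where each $f_i$ is nonzero and has sum zero. Then $P_Vh=0$ unless $V$ contains $X$, $Y$ and $Z_1$. Therefore $\langle Th,h\rangle=\gamma\|P_{XYZ_1}h\|^2\ne0$. If $\gamma=0$, omit $f_3$ to obtain $\langle Th,h\rangle=\|P_{XY}h\|^2>0$. ∎

**Corollary 1.** *Let $p$ be strictly positive. Suppose that $\beta\ne\gamma$, or $\beta=\gamma\le1/k$, or $m=2$, or $k=1$. If $J\ne0$, then $n^{1/2}(\hat J-J)$ has a normal limit with positive variance.*

*Proof.* In each of these cases, Theorem 1 and the proof of Theorem 2(i) show that $\sigma^2=0$ forces $\varphi=0$, and hence $J=0$. ∎

The example in Section 3.3 shows that this implication is false for general $\beta=\gamma$.

### 4.1 Special Case: JMI

The test of [3] chooses its reference distribution by using the equivalence of $\sigma^2=0$ and $JMI=0$. That equivalence was obtained there for binary $Y$. It holds for any number of classes.

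**Corollary 2.** *Let $p$ be strictly positive on arbitrary finite alphabets.*

*(i) If $JMI>0$, then $n^{1/2}(\widehat{JMI}-JMI)\xrightarrow{d}N(0,\sigma^2)$ with $\sigma^2>0$.*

*(ii) If $JMI=0$, then $\sigma^2=0$, and $2n\widehat{JMI}$ converges to a nonconstant quadratic form in normal variables with mean $(|\mathcal X|-1)(|\mathcal Y|-1)k^{-1}\sum_s|\mathcal Z_s|$.*

*Proof.* We have $JMI=k^{-1}\sum_sI(X,Y|Z_s)$. Apply Theorem 1(iv) and Proposition 1. ∎

## 5 CONCLUSIONS

For strictly positive laws on finite alphabets, we have characterized the vanishing of the asymptotic variance of $\hat J^{\beta,\gamma}$ for all real parameters. Outside the half-line $\beta=\gamma>1/k$ it amounts to independence relations. On this half-line, and for $k\geq3$, the finite set of exceptional values of $1/\beta$ found for a binary class becomes a continuum with three letters. With four letters it fills the whole range.

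Two questions about $\mathcal E$ remain open. For $m=3$ we have not decided the half-integers in $[1,k-1]$ when $3\le k\le5$, nor $3/2$ and $k-3/2$ when $k\ge6$. For $k=2$ and $m\ge4$ we have only the general inclusions of Theorem 2 and its part (iv).
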